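\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Var}{\mathbf{Var}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dtv}{\mathrm{d}_{\mathrm{TV}}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\title{Detecting Low-Degree Truncation of an\\ Unknown Product Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
De, Li, Nadimpalli and Servedio showed that truncation of a \emph{known} hypercontractive product distribution on $\R^n$ by a degree-$d$ polynomial threshold function can be detected from $O(n^{d/2})$ samples. We study the problem when the product distribution is \emph{unknown}, so that the only evidence of truncation is the dependence it creates.

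We prove that this dependence always appears by order $d+1$: if a degree-$d$ truncation of a product distribution with finite $d$-th moments is $(d+1)$-wise independent, then it is fully independent. Now let $d$ and the survival probability be constant, and let the unknown marginals be either all log-concave or all finitely supported with atoms of constant mass. For distinguishing independent data from a truncation that is $\eps$-far from every product distribution, we show the following.
\begin{itemize}
\item A polynomial-time algorithm succeeds with $n^{(d+1)/2}\cdot\mathrm{poly}(1/\eps)$ samples.
\item For $d\ge2$ and small constant $\eps$, the optimal sample complexity is $\Theta(n^{d/2})$, up to one logarithmic factor in the finitely supported case. Thus ignorance of the background leaves the sample exponent unchanged.
\item Low-degree statistics need $n^{(d+1)/2-o(1)}$ samples, even for a Gaussian background with identity covariance and unknown mean. This is evidence of a statistical--computational gap, which is absent when the background is known.
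\end{itemize}
\end{abstract}

\section{Introduction}

When two independent traits both affect who enters a sample, they are typically dependent within that sample. Berkson \cite{Ber46} pointed this out for hospital data. The effect is usually treated as a hazard, but it can also serve as evidence. An analyst who knows that some variables are independent in the population, and does not know their distributions, may still be able to tell that the data has been filtered. We determine how much data this takes when the filter is a low-degree polynomial inequality.

\medskip\noindent\textbf{Prior Work: A Known Background.}
A \emph{degree-$d$ polynomial threshold function} (PTF) is a function $F(x)=\one\{p(x)\ge0\}$ with $\deg p\le d$. For a distribution $\mu$ on $\R^n$, let $\mu|_F$ be $\mu$ conditioned on $F=1$. We call $\E_\mu F$ the \emph{survival probability}.

De, Li, Nadimpalli and Servedio \cite{DLNS24} considered a known i.i.d.\ hypercontractive background $\mu$. They distinguished $\mu$ from $\mu|_F$ in polynomial time with $O(n^{d/2})$ samples, and they proved a matching lower bound on the Boolean cube. Their statistic compares the moments of the data up to degree $d$ with those of $\mu$.

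Knowledge of $\mu$ is essential to that approach. The moments of $\mu$ cannot be read off from data that may itself be truncated. Worse, for every $d$ there is a shifted Gaussian with a degree-$d$ truncation that is far from every product distribution, yet has \emph{exactly} the moments of $N(0,I_n)$ up to degree $d$ (Lemma~\ref{lem:hidden}).

\medskip\noindent\textbf{This Work: An Unknown Background.}
We allow each coordinate to have its own unknown distribution. Some truncations are then invisible in principle: conditioning on $x_1\ge0$ just produces another product distribution. The meaningful task is the following.

\begin{definition}[Blind detection]\label{def:problem}
Fix $d\ge1$ and $\alpha,\beta\in(0,1)$. The input consists of $\eps\in(0,1)$ and independent samples from $D=\mu|_F$. Here $F$ is an unknown degree-$d$ PTF with $\E_\mu F\ge\alpha$, and $\mu=\mu_1\otimes\cdots\otimes\mu_n$ is unknown. The algorithm is told which of the following holds.
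\begin{itemize}
\item \emph{Finite case:} each $\mu_i$ is finitely supported, with all atoms of mass at least $\beta$.
\item \emph{Log-concave case:} each $\mu_i$ has a log-concave density.
\end{itemize}
With probability at least $9/10$, the algorithm must accept if $D$ is a product distribution (in particular if $F\equiv1$), and reject if $D$ is $\eps$-far in total variation from every product distribution.
\end{definition}

The log-concave case is nonparametric. The marginals may have different unknown locations, scales and shapes.

\subsection{Our Results}

The starting point is a structural fact: exactly one more order of dependence is needed.

\begin{theorem}[Dependence appears by order $d+1$]\label{thm:exact}
Let $\mu$ be a product distribution on $\R^n$ whose marginals have finite $d$-th absolute moments, and let $F$ be a degree-$d$ PTF with $\E_\mu F>0$. If every set of at most $d+1$ coordinates is independent under $\mu|_F$, then $\mu|_F$ is a product distribution.
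\end{theorem}

One cannot in general replace $d+1$ by $d$. Toss three coins, each with odds $r:1$ for heads, and discard the outcomes with exactly one head. This is a degree-$2$ truncation, and it is not a product distribution. It is pairwise independent when $(1+r)(1+3r^2+r^3)=r^2(2+r)^2$, that is, when $r$ is the golden ratio.

\medskip\noindent\textbf{An Efficient Algorithm.}
We prove a robust form of Theorem~\ref{thm:exact} whose constants do not depend on $n$ (Theorem~\ref{thm:robust}). It leads to our main algorithm. Below, $C$ and the constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $d,\alpha,\beta$.

\begin{theorem}[Efficient blind detection]\label{thm:efficient}
In both cases of Definition~\ref{def:problem}, blind detection can be solved with $O(n^{(d+1)/2}/\eps^C)$ samples and $O(n^{3(d+1)/2}/\eps^C)$ arithmetic operations.
\end{theorem}

\medskip\noindent\textbf{The Optimal Sample Complexity.}
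With unlimited computation, the extra factor $\sqrt n$ can be removed for $d\ge2$.

\begin{theorem}[Sample-optimal blind detection]\label{thm:optimal}
Let $d\ge2$. Blind detection can be solved with $O(n^{d/2}/\eps^C)$ samples in the log-concave case, and with $O(n^{d/2}\log n/\eps^C)$ samples in the finite case.
\end{theorem}

\medskip\noindent\textbf{Matching Lower Bounds.}
Say that a statistic has \emph{order} $\Delta$ if it is a sum of square-integrable functions that each depend on at most $\Delta$ of the samples. Every polynomial of degree $\Delta$ in the data has order $\Delta$.

\begin{theorem}[Lower bounds]\label{thm:lower}
Fix $d\ge1$. Let $\eps,\alpha>0$ be sufficiently small constants depending on $d$, and let $\beta\le1/2$.
\begin{enumerate}
\item In both cases, blind detection requires $\Omega(n^{d/2})$ samples. In the log-concave case it also requires $\Omega(n)$ samples.
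\item There is a family $\{D_w\}$ of degree-$d$ truncations of Gaussians $N(w,I_n)$, each with survival probability at least $\alpha$ and $\eps$-far from every product distribution, with the following property. If $T=o((n/\Delta)^{(d+1)/2})$, then every order-$\Delta$ statistic $\Psi$ of $T$ samples satisfies
\[
\big|\E_w\E_{D_w^{\otimes T}}\Psi-\E_{N(0,I_n)^{\otimes T}}\Psi\big|\le o(1)\cdot\big(\Var_{N(0,I_n)^{\otimes T}}\Psi\big)^{1/2}.
\]
\end{enumerate}
\end{theorem}

So for log-concave marginals the sample complexity is $\Theta(n^{\max\{1,d/2\}})$, and our efficient algorithm attains the exponent $(d+1)/2$ at which low-degree statistics begin to work. Part~2 restricts a class of statistics. It is not a lower bound against all polynomial-time algorithms.

\subsection{Techniques}

\noindent\textbf{The Structural Theorem.}
Condition the data on $x_i=t$. As $t$ varies, we obtain different truncations of one unknown measure $\mu_{-i}$. Chow's argument \cite{Cho61} shows that two degree-$d$ truncations of a common measure coincide if their moments up to degree $d$ coincide. This comparison does not require knowing the measure. In effect, each slice of the data serves as the background for the other slices.

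A robust version has to add up errors from $n$ coordinates, each possibly of size $n^{-1/2}$. We therefore need an estimate that is \emph{linear} in the error, and we obtain one for the survival probabilities of the slices. If two slices have nearly the same low-degree moments, then they survive at nearly the same rate. Hence truncation has barely changed the $i$-th marginal. Summing in squared Hellinger distance shows that the product of the observed marginals can stand in for the unknown background. A final comparison of moments shows that almost nothing was removed from it.

\medskip\noindent\textbf{Saving a Factor $\sqrt n$.}
Moments up to degree $d$ can be tested with about $n^{d/2}$ samples. Consider the truncations that pass this test. By Chow's argument again, the background and the observed marginals essentially determine such a truncation, away from the zeros of its polynomial. So the surviving alternatives have only $O(n)$ parameters, although a PTF has about $n^d$. Exhaustive search rules them out with $O(n)$ more samples.

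\subsection{Related Work}

Detection of convex truncation of a known Gaussian was studied in \cite{DNS23}. From \cite{DLNS24} we use the two-batch statistic in Lemma~\ref{lem:test} and the random-polynomial construction in Section~\ref{sec:lb}. Lemma~\ref{lem:GL} adapts the correlation argument of \cite{GL94,DLNS24}. Lee, Mehrotra and Zampetakis \cite{LMZ25} allow non-product backgrounds with $n^{O(d)}$ samples, but they require approximate sample access to the background.

Unknown backgrounds have mostly been studied in parameter estimation. Fotakis, Kalavasis and Tzamos \cite{FKT20} learn Boolean product distributions given an oracle for the truncation set. The closest work with an unknown set is that of V\'ari-Kakas and Wiedmer \cite{VW26}. They recover a Gaussian truncated by a degree-$d$ PTF from its moments of degree $O(d)$, using $n^{O(d)}$ samples and Gaussian integration by parts. They permit arbitrary covariance. We require independence but no parametric form, and we obtain exact exponents.

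Diakonikolas and Kane \cite{DK19} proved a robust Chow theorem for PTFs on the uniform cube. Its modulus is far from linear, and we do not use it. Part~2 of Theorem~\ref{thm:lower} uses the hidden-direction method of \cite{DKS17} and a standard samplewise low-degree calculation (see \cite{BBHLS21}). Its one-dimensional ingredient is an instance of the Markov moment problem \cite{KN77}.

We leave open the sample complexity for arbitrary marginals and for vanishing survival probability.

\section{Preliminaries}

The letters $C\ge1$ and $c>0$ denote constants that depend only on $d,\alpha,\beta$ and may change from line to line. We write $q_+=\max\{q,0\}$, and $\|q\|_{k,\pi}$ for the norm in $L^k(\pi)$. A \emph{box} is a product of subsets of the coordinate spaces.

\subsection{Harmonic Analysis over Product Spaces}

Let $\pi$ be a product distribution on a finite set $\Omega=\prod_i\Omega_i$. A function on $\Omega$ has \emph{degree} at most $k$ if it is a sum of functions of at most $k$ coordinates. We write $q=\sum_Sq^{=S}$ for its orthogonal (Efron--Stein) decomposition under $\pi$; see \cite[Chapter 8]{OD14}.

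\begin{fact}[{\cite[Theorem 10.21]{OD14}}]\label{fact:hyp}
If every marginal atom of $\pi$ has mass at least $b$ and $q$ has degree at most $k$, then $\|q\|_{4,\pi}\le(3/b)^{k/2}\|q\|_{2,\pi}$. By H\"older's inequality, $\|q\|_{2,\pi}\le(3/b)^k\|q\|_{1,\pi}$.
\end{fact}

\begin{fact}[\cite{CW01}]\label{fact:cw}
If $\mu$ is log-concave on $\R^n$ and $q$ is a polynomial of degree at most $d$ with $\|q\|_{2,\mu}=1$, then $\|q\|_{4,\mu}\le C$ and $\mu(|q|\le\lambda)\le C\lambda^{1/d}$ for all $\lambda>0$.
\end{fact}

\subsection{Distances}

Let $H(\pi,\pi')^2=\sum_x(\sqrt{\pi(x)}-\sqrt{\pi'(x)})^2$ and $\chi(\pi'\|\pi)=\|\pi'/\pi-1\|_{2,\pi}$. Then $\dtv\le H\le\chi$, and $H^2$ is subadditive over products. For product distributions, $|\pi-\pi'|$ denotes the Euclidean distance between the vectors $(\pi_i(t))_{i,t}$ and $(\pi'_i(t))_{i,t}$. If the marginal atoms of $\pi$ have mass at least $b$, then
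\begin{equation}\label{eq:chi}
\chi(\pi'\|\pi)^2\le e^{|\pi-\pi'|^2/b}-1
\qquad\text{and}\qquad
|\E_{\pi'}g-\E_\pi g|\le\chi(\pi'\|\pi)\,\|g\|_{2,\pi}.
\end{equation}

\section{Low-Order Dependence in Truncated Product Distributions}

\subsection{Proof of Theorem~\ref{thm:exact}}

Let $\pi$ be a distribution with finite moments up to degree $d$. Let $S,S'$ be the satisfying sets of two degree-$d$ PTFs, with $0<\pi(S)\le\pi(S')$. Suppose $\pi|_S$ and $\pi|_{S'}$ have the same moments up to degree $d$. Writing $S=\{p\ge0\}$, we get
\[
\E_\pi[p\one_{S'}]=\pi(S')\,\E_{\pi|_S}p\ \ge\ \pi(S)\,\E_{\pi|_S}p=\E_\pi p_+ .
\]
Thus $S'$ meets $\{p<0\}$ in a null set. Since $\pi(S')\ge\pi(S)$, we have $S=S'$ up to null sets.

Now let $D=\mu|_F$ and fix $i$. Given $x_i=t$, the law of $x_{-i}$ under $D$ is $\mu_{-i}$ truncated by the PTF $F(t,\cdot)$. A monomial of degree at most $d$ in $x_{-i}$ involves at most $d$ coordinates, so it is independent of $x_i$ under $D$. Almost all of these conditional laws therefore have the same moments up to degree $d$, and by the previous paragraph they are equal. Hence each coordinate is independent of all the others jointly, and $D$ is a product distribution. \qed

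\subsection{Useful Preliminaries}

The robust version is stated on a finite product space. To accommodate discretized continuous data, we allow the selection rule to be only approximately a PTF.

\begin{definition}\label{def:model}
Let $b,\eta\in(0,1)$ and $K\ge1$. A \emph{$(b,K,\eta)$-model} consists of a product distribution $\mu$ on a finite set $\Omega=\prod_i\Omega_i$, a function $s:\Omega\to[0,1]$, a box $B=\prod_iB_i$, and a nowhere zero function $p$ of degree at most $d$ with $\|p\|_{2,\mu}=1$. Put
\[
a=\E_\mu s,\qquad D=s\mu/a,\qquad f=\one_B\cdot\one\{p\ge0\},
\]
and let $\nu$ be the product of the marginals $\nu_i$ of $D$. We require:
\begin{enumerate}
\item[(M1)] $a\ge\alpha$, and $\nu_i(t)\ge b$ for all $i$ and $t\in\Omega_i$.
\item[(M2)] $\|s-f\|_{2,\mu}\le\eta^3$ and $\sum_i\nu_i(B_i^c)\le\eta^3$.
\item[(M3)] If $q$ is $p$, or is obtained from $p$ by fixing one coordinate, then $\|q\|_{2,\mu}\le K\|q\|_{1,\nu}$ and $\|q\|_{2,\nu}\le K\|q\|_{2,\mu}$.
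\end{enumerate}
The model is \emph{exact} if $B=\Omega$ and $s=f$. In that case $\eta$ may be taken arbitrarily small.
\end{definition}

We write $X\lesssim Y$ for $X\le CK^CY$. This notation hides no dependence on $n$, $b$ or $\eta$ except through $K$. Put $\rho_i=\nu_i/\mu_i=\E_\mu[s\mid x_i]/a$, so that $b\le\rho_i\le1/\alpha$. Decompose the density $\varphi=D/\nu$ under $\nu$, and define
\[
\delta_k^2=\sum_{1\le|S|\le k}\|\varphi^{=S}\|_{2,\nu}^2,
\qquad
\gamma_i^2=\sum_{S\ni i,\ |S|\le d+1}\|\varphi^{=S}\|_{2,\nu}^2 .
\]
The terms with $|S|=1$ vanish, and $\delta_k=0$ exactly when $D$ is $k$-wise independent.

\begin{lemma}\label{lem:bessel}
Assume only (M1). Then:
\begin{enumerate}
\item[(a)] $\|\nu/\mu\|_{2,\mu}^2\le e^{1/\alpha}$ and $|\mu-\nu|^2\le1/\alpha$.
\item[(b)] $\sum_i\nu_i(\rho_i\le\lambda)\le4\lambda/\alpha$ for $0<\lambda\le1/2$.
\item[(c)] $\|q\|_{2,\mu}\le Cb^{-C}\|q\|_{2,\nu}$ for every $q$ of degree at most $d+1$.
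\item[(d)] Condition (M3) holds with $K=Cb^{-C}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The functions $\rho_i-1$ are orthogonal components of $s/a$ under $\mu$. Hence
\[
\sum_i\E_\mu(\rho_i-1)^2\le\E_\mu(s/a)^2\le1/\alpha .
\]
This gives (a), since $\nu/\mu=\prod_i\rho_i$. It also gives $\sum_i\mu_i(\rho_i\le1/2)\le4/\alpha$, which implies (b).

For (c), let $X=\sum_i\chi(\mu_i\|\nu_i)^2\le1/(\alpha b)$. Under $\nu$, the part of $\mu/\nu$ of degree at most $2d+2$ has squared norm at most $\sum_{j\le2d+2}X^j$. Therefore $\E_\mu q^2\le Cb^{-C}\|q\|_{4,\nu}^2$, and Fact~\ref{fact:hyp} applies.

The first inequality of (M3) follows from (c) and Fact~\ref{fact:hyp}. For the second, (a) gives $\|q\|_{2,\nu}^2\le C\|q\|_{4,\mu}^2$, and the marginal atoms of $\mu$ have mass at least $\alpha b$.
\end{proof}

The next lemma takes the place of small-ball estimates, which fail on discrete spaces.

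\begin{lemma}\label{lem:positive}
Suppose $\eta\le1/(8K^2)$. Let $q$ be as in (M3), scaled so that $\|q\|_{2,\mu}=1$. If $\E_\nu q\ge-1/(2K)$, then
\[
\E_\nu[\one_Bq_+]\ge\frac1{8K}
\qquad\text{and}\qquad
\E_\mu[\one_Bq_+]\ge c_1:=\frac{1}{512\,e^{1/\alpha}K^5}.
\]
\end{lemma}

\begin{proof}
We have $\E_\nu q_+=\frac12(\|q\|_{1,\nu}+\E_\nu q)\ge1/(4K)$. The complement of $B$ contributes at most $K\eta^{3/2}$, which proves the first bound. Let $g=\one_Bq_+$ and $R=\nu/\mu$. By H\"older and Cauchy--Schwarz,
\[
(\E_\nu g)^3\le\E_\mu g\cdot(\E_\mu[R^{3/2}g])^2\le\E_\mu g\cdot\E_\mu R^2\cdot\E_\nu g^2\le e^{1/\alpha}K^2\,\E_\mu g.\qedhere
\]
\end{proof}

\subsection{A Dimension-Free Robust Theorem}

\begin{theorem}\label{thm:robust}
Every $(b,K,\eta)$-model satisfies $\dtv(D,\nu)\lesssim\delta_{d+1}+\eta$.
\end{theorem}

We first compare slices. For $t\in\Omega_i$, let $m_i(t)$ be the part of $\varphi(t,\cdot)$ of degree at most $d$ under $\nu_{-i}$. It encodes the low-degree moments of $D$ given $x_i=t$. Let $r_i(t)$ be the part of $(s-f)(t,\cdot)$ of degree at most $d$ under $\mu_{-i}$. Put $\bar m_i=\E_{t\sim\nu_i}m_i(t)$, $\bar r_i=\E_{t\sim\mu_i}r_i(t)$, and
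\[
e_i(t)=\|m_i(t)-\bar m_i\|_{2,\nu}+\eta^{-2}\|r_i(t)-\bar r_i\|_{2,\mu}.
\]
By orthogonality,
\[
\|\bar m_i-1\|_{2,\nu}\le\delta_d,\qquad
\|\bar r_i\|_{2,\mu}\le\eta^3,\qquad
\E_{\nu_i}\|m_i(t)-\bar m_i\|_{2,\nu}^2=\gamma_i^2 .
\]
Likewise, $\E_{\mu_i}\|r_i(t)-\bar r_i\|_{2,\mu}^2$ is the weight of $s-f$ on the sets $S\ni i$ of size at most $d+1$. Each such set is counted for at most $d+1$ indices $i$, and $\nu_i\le\mu_i/\alpha$. Hence
\begin{equation}\label{eq:sum-e}
\sum_i\E_{\nu_i}e_i^2\le C(\delta_{d+1}^2+\eta^2).
\end{equation}

\begin{lemma}[Similar slices survive at similar rates]\label{lem:slice}
Let $L=2(K+1/\alpha)/c_1$ and $c_0=1/(4L)$, and suppose $\delta_d,\eta\le c_0$. Define
\[
G_i=\{t\in B_i:\ \rho_i(t)\ge\eta^2,\ e_i(t)\le c_0\}.
\]
Then for all $t,t'\in G_i$,
\[
|\log\rho_i(t)-\log\rho_i(t')|\le2L\,(e_i(t)+e_i(t'))\le1.
\]
\end{lemma}

\begin{proof}
We drop the index $i$. Let $q$ be the positive multiple of $p(t',\cdot)$ with $\|q\|_{2,\mu}=1$. For every $u\in\Omega_i$,
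\begin{equation}\label{eq:slice-id}
a\rho(u)\langle m(u),q\rangle_\nu=\E_\mu[s(u,\cdot)q]=\E_\mu[f(u,\cdot)q]+\langle r(u),q\rangle_\mu .
\end{equation}
Since $t'\in B_i$, we have the pointwise inequality
\begin{equation}\label{eq:chow}
f(t,\cdot)\,q\ \le\ \one_{B_{-i}}\,q_+\ =\ f(t',\cdot)\,q .
\end{equation}

We first bound $A:=\langle m(t'),q\rangle_\nu$ from below. We have $\|r(t')\|_{2,\mu}\le2c_0\eta^2\le2c_0\rho(t')$, so \eqref{eq:slice-id} gives $A\ge-2c_0/\alpha$. Also $\|m(t')-1\|_{2,\nu}\le2c_0$, so
\[
\E_\nu q\ge A-2c_0K\ge-2c_0(K+1/\alpha)\ge-1/(2K).
\]
Lemma~\ref{lem:positive} now applies, and \eqref{eq:slice-id} gives $a\rho(t')A\ge c_1-2c_0\ge c_1/2$. As $a\rho(t')\le1$, we conclude that $A\ge c_1/2$.

Put $E=e(t)+e(t')$. From \eqref{eq:slice-id} and \eqref{eq:chow},
\[
a\rho(t)(A-KE)\le a\rho(t)\langle m(t),q\rangle_\nu\le a\rho(t')A+\eta^2E .
\]
Divide by $aA$ and use $\eta^2\le\rho(t)$. This yields $\rho(t)(1-LE)\le\rho(t')$. Since $LE\le1/2$, we get $\log\rho(t)-\log\rho(t')\le2LE$. Exchanging $t$ and $t'$ completes the proof.
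\end{proof}

\begin{lemma}[Little is removed if the marginals are right]\label{lem:GL}
For every nonempty box $G$,
\[
\dtv(D,\nu)\lesssim\Theta:=\delta_d+\eta+H(\mu|_G,\nu)+D(G^c).
\]
\end{lemma}

\begin{proof}
We may assume $\Theta\le1/(CK^C)$ for a large $C$. Write $\mu'=\mu|_G$ and $a'=\E_{\mu'}s$, so that $aD(G)=\mu(G)a'$. Since $fp\ge0$,
\begin{equation}\label{eq:GL-lower}
\E_Dp\ge\frac{\E_\mu[fp]}a-\frac{\eta^3}\alpha\ge\frac{D(G)}{a'}\,\E_{\mu'}[fp]-\frac{\eta^3}\alpha .
\end{equation}
We also have $|\E_Dp-\E_\nu p|\le K\delta_d$. Thus $\E_\nu p\ge-1/(2K)$, and Lemma~\ref{lem:positive} gives $z:=\E_\nu[fp]\ge1/(8K)$. Moreover,
\[
\E_Dp\le\E_\nu p_++K\delta_d\le z+K(\eta+\delta_d).
\]
Apply $y^2\ge1+2(y-1)$ to $y=\sqrt{\mu'/\nu}$, multiply by $fp$, and use Cauchy--Schwarz. This gives $\E_{\mu'}[fp]\ge z-2K\,H(\mu',\nu)$. Substituting both estimates into \eqref{eq:GL-lower} shows that $1-a'\lesssim\Theta$.

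Finally, $D|_G=s\mu'/a'$ and $\mu'$ both dominate the measure $s\mu'$, which has mass $a'$. Hence
\[
\dtv(D,\nu)\le D(G^c)+(1-a')+H(\mu',\nu).\qedhere
\]
\end{proof}

We will twice use the following observation. If $w>0$ has mean $1$ and $\log w$ has oscillation at most $1$, then $w\le e$, and therefore
\begin{equation}\label{eq:logvar}
\Var[w]\le e^2\,\Var[\log w].
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:robust}]
We may assume $\delta_{d+1}+\eta\le1/(CK^C)$ for a large $C$. Let $G=\prod_iG_i$ be as in Lemma~\ref{lem:slice}. By (M2), Lemma~\ref{lem:bessel}(b), \eqref{eq:sum-e} and Markov's inequality,
\[
D(G^c)\le\sum_i\nu_i(G_i^c)\lesssim\delta_{d+1}^2+\eta^2 .
\]
In particular $\nu_i(G_i)\ge1/2$. The density of $\mu_i|_{G_i}$ with respect to $\nu_i|_{G_i}$ is proportional to $1/\rho_i$. So Lemma~\ref{lem:slice} and \eqref{eq:logvar} give
\[
H(\mu_i|_{G_i},\nu_i|_{G_i})^2\lesssim\E_{\nu_i}e_i^2 .
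\]
Also $H(\nu_i|_{G_i},\nu_i)^2\le2\nu_i(G_i^c)$. Summing over $i$ yields $H(\mu|_G,\nu)^2\lesssim\delta_{d+1}^2+\eta^2$. Now apply Lemma~\ref{lem:GL}.
\end{proof}

For genuine truncations on finite spaces we get a linear bound, with a balance condition on the observed marginals only.

\begin{corollary}\label{cor:linear}
Let $D$ be a degree-$d$ truncation, with survival probability at least $\alpha$, of any finitely supported product distribution. If every atom of every marginal of $D$ has mass at least $b$, then $\dtv(D,\nu)\le Cb^{-C}\delta_{d+1}$.
\end{corollary}

\begin{proof}
Restrict $\mu$ to the support of $\nu$, which only increases the survival probability. Add a small positive constant to the polynomial, so that it is nowhere zero and defines the same set, and normalize it. By Lemma~\ref{lem:bessel}(d) this is an exact model with $K=Cb^{-C}$. Let $\eta\to0$ in Theorem~\ref{thm:robust}.
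\end{proof}

\section{An Efficient $O(n^{(d+1)/2})$-Sample Algorithm}

The algorithm has three steps. It maps the data to a finite product space, estimates the marginals, and estimates the dependence of order at most $d+1$.

\subsection{Useful Preliminaries}

The model below has survival probability at least $\alpha/2$. We absorb this change into the constants.

\begin{proposition}[Reduction to a model]\label{prop:reduce}
Let $D_0$ be an input to blind detection and let $0<\eta\le c\eps$. Using $C\eta^{-C}\log n$ samples, one can construct a sampler that uses $O(1)$ samples of $D_0$ per draw in expectation. With probability $0.99$, its output distribution $D$ belongs to a $(b,K,\eta)$-model with these properties.
\begin{enumerate}
\item If $D_0$ is a product distribution, then $D=\nu$. If $D_0$ is $\eps$-far from every product distribution, then $\dtv(D,\nu)\ge\eps/2$.
\item In the finite case the model is exact, $b=c\eps$, and $K=Cb^{-C}$.
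\item In the log-concave case $b\ge c\eta^{C}$ and $K\le C$. Moreover, for all $\lambda>0$,
\begin{equation}\label{eq:smallball}
\mu(B\cap\{|p|\le\lambda\})\le C\lambda^{1/d}+\eta^2/\lambda^2 .
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
Write $D_0=\mu|_F$.

\paragraph{The finite case.}
Let $k_0=\lceil\ln(2/\alpha)/\beta\rceil+1$ and $b=\eps/(16k_0)$. We proceed in rounds. In each round, draw $Cb^{-1}\log n$ samples from the current distribution. In every coordinate keep the values of empirical frequency at least $2b$, and condition on the box of kept values by rejection sampling. Stop when a round after the first removes no value.

By a Chernoff bound, with probability $0.99$ the following holds in each of the first $k_0+1$ rounds. Kept values have current probability at least $b$. Removed values, including unseen ones, have current probability at most $4b$.

List the removed values in order. The box left after $k$ removals has $\mu$-mass at most $(1-\beta)^k$. Its $D_0$-mass is at least $1-4bk$, so its $\mu$-mass is at least $\alpha(1-4bk)$. These bounds are incompatible at $k=k_0$. Thus the procedure stops within $k_0+1$ rounds and discards $D_0$-mass at most $\eps/4$.

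The result is a truncation by $F$ of $\mu$ conditioned on a box. It has survival probability at least $\alpha/2$ and marginal atoms of mass at least $b$. It is an exact model, as in Corollary~\ref{cor:linear}. Part~1 holds because conditioning on a box preserves independence and moves $D_0$ by at most $\eps/4$.

\paragraph{The log-concave case.}
Let $M=\lceil C\eta^{-96d}\rceil$. Cut each coordinate axis into $M$ intervals, called \emph{cells}, at the empirical quantiles of $CM^2\log n$ samples. By the Dvoretzky--Kiefer--Wolfowitz inequality, with probability $0.99$ every cell has $D_0$-probability in $[1/(2M),2/M]$. The sampler reports the cell of each coordinate. We keep the name $\mu$ for the induced background on cells, and write $\bar q=\E_\mu[q\mid\text{cells}]$. Then (M1) holds with $s=\bar F$ and $b=1/(2M)$.

Let $B_i$ consist of the cells of $\mu_i$-mass at most $M^{-1/2}$. This set is used only in the analysis. The other cells have $\rho_i\le2M^{-1/2}$, so Lemma~\ref{lem:bessel}(b) gives $\sum_i\nu_i(B_i^c)\le CM^{-1/2}$.

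We claim that every polynomial $q$ of degree at most $d$ with $\|q\|_{2,\mu}=1$ satisfies
\begin{equation}\label{eq:cell}
\E_\mu[\one_B(q-\bar q)^2]\le CM^{-1/4}.
\end{equation}
First let $g$ be univariate of degree at most $d$, with mean $0$ and variance $1$ under $\mu_i$. Clip $g$ to $[-\Lambda,\Lambda]$. By Fact~\ref{fact:cw}, this changes $g$ by at most $C/\Lambda^2$ in squared norm. The clipped function has total variation at most $2d\Lambda$, so its squared oscillations over the cells sum to at most $4d\Lambda^2$. Taking $\Lambda=M^{1/8}$ gives
\[
\sum_{I\in B_i}\mu_i(I)\Var[g\mid I]\le CM^{-1/4}.
\]
Now apply the Efron--Stein inequality to $q$, conditionally on the cells. It bounds the left side of \eqref{eq:cell} by $CM^{-1/4}\sum_i\E\,\Var_{x_i}[q]$, and the sum is at most $d$. This proves the claim. Together with Fact~\ref{fact:cw} it gives
\begin{equation}\label{eq:cellball}
\mu(B\cap\{|\bar q|\le\lambda\})\le C\lambda^{1/d}+CM^{-1/4}\lambda^{-2}.
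\end{equation}

Write $F=\one\{q_0\ge0\}$ with $\|q_0\|_{2,\mu}=1$, and put $f=\one_B\one\{\bar q_0\ge0\}$. On $B$, the event $F\ne f$ implies $|q_0-\bar q_0|\ge|q_0|$. Splitting according to whether $|q_0|\le M^{-1/16}$, we see that this event has probability at most $CM^{-1/(16d)}$. Outside $B$ we have $\E_\mu[F\one_{B^c}]\le D(B^c)\le CM^{-1/2}$. So $\|F-f\|_{2,\mu}\le\eta^3$. Since $s$ is the projection of $F$ onto functions of the cells, both $\|s-f\|_{2,\mu}$ and $\|F-s\|_{2,\mu}$ are at most $\eta^3$.

Take $p$ proportional to $\bar q_0$ plus a small positive constant, chosen so that $p$ is nowhere zero and $f$ is unchanged. Then (M2) holds. Inequality \eqref{eq:smallball} follows from \eqref{eq:cellball}, because averaging does not increase norms.

Every function in (M3) is a multiple of $\bar q$ for some unit-norm polynomial $q$ of degree at most $d$. By \eqref{eq:cellball} and Lemma~\ref{lem:bessel}(a), we have $\nu(|\bar q|>c)\ge1/2$ for a small constant $c$. The same lemma gives $\|\bar q\|_{1,\nu}\le C\|\bar q\|_{2,\mu}\le C$ and $\|\bar q\|_{2,\nu}\le C\|q\|_{4,\mu}\le C$. Thus all the norms in (M3) are of constant order, and $K\le C$.

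It remains to check part~1. Coordinatewise maps preserve independence. Conversely, lift a distribution on cells to $\R^n$ by drawing each coordinate from $\mu_i$ within its cell. The lift of $\nu$ is a product distribution. The lift of $D$ is within $\|F-s\|_{1,\mu}/\alpha\le\eps/2$ of $D_0$. Hence $D_0$ is within $\dtv(D,\nu)+\eps/2$ of a product distribution.
\end{proof}

Let $\cS$ be a downward closed family of subsets of $[n]$, each of size at most $d+1$. Let $V_\cS$ be the span of the functions of $x_S$ for $S\in\cS$. Define
\[
\delta_\cS=\Big(\sum_{S\in\cS\setminus\{\emptyset\}}\|\varphi^{=S}\|_{2,\nu}^2\Big)^{1/2}
=\max\{\E_Dq:\ q\in V_\cS,\ \E_\nu q=0,\ \|q\|_{2,\nu}\le1\}.
\]

\begin{center}
\fbox{\parbox{0.9\textwidth}{
\textsc{Dependence-Test}$(\cS,\tau)$, with $T=\lceil Cb^{-C}(n+\sqrt{|\cS|})/\tau^2\rceil$:
\begin{enumerate}
\item Draw $T$ samples. Let $\wh\nu$ be the product of their empirical marginals.
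\item Take a product orthonormal basis, under $\wh\nu$, of the mean-zero part of $V_\cS$. Let $\Phi(x)$ be the vector of its values at $x$.
\item Draw two more batches of $T$ samples. Let $Z$ be the inner product of the two batch averages of $\Phi$. Reject if and only if $Z\ge\tau^2/8$.
\end{enumerate}}}
\end{center}

\begin{lemma}\label{lem:test}
Assume (M1) and let $\tau\in(0,1)$. With probability at least $0.99$, \textsc{Dependence-Test} accepts if $D=\nu$ and rejects if $\delta_\cS\ge\tau$.
\end{lemma}

\begin{proof}
We have $\E|\wh\nu-\nu|^2\le n/T$. By Markov's inequality and \eqref{eq:chi}, with probability $0.999$ both $\chi(\wh\nu\|\nu)$ and $\chi(\nu\|\wh\nu)$ are at most $\frac\tau{10}(b/3)^{d+1}$. Condition on this event. By \eqref{eq:chi} and Fact~\ref{fact:hyp}, $\E_{\wh\nu}q^2$ and $\E_\nu q^2$ agree within a factor $2$ for all $q\in V_\cS$.

Put $v=\E_D\Phi$, so that $\E Z=\|v\|^2$. If $D=\nu$, then $\|v\|\le\chi(\nu\|\wh\nu)\le\tau/10$. If $\delta_\cS\ge\tau$, then testing against a maximizer in the definition of $\delta_\cS$ gives $\|v\|\ge(\tau-\tau/10)/\sqrt2\ge\tau/2$.

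Let $\Sigma$ be the covariance matrix of $\Phi$ under $D$. Since $D\le\mu/\alpha$, Lemma~\ref{lem:bessel}(c) gives $\Sigma\preceq Cb^{-C}I$. The dimension of $\Phi$ is at most $|\cS|b^{-d-1}$. Therefore
\[
\Var Z=\frac{2v^\top\Sigma v}T+\frac{\operatorname{tr}\Sigma^2}{T^2}\le Cb^{-C}\Big(\frac{\|v\|^2}T+\frac{|\cS|}{T^2}\Big).
\]
Chebyshev's inequality finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:efficient}}

In Proposition~\ref{prop:reduce}, the bound on $K$ does not depend on $\eta$ and is at most $C\eps^{-C}$. So we can choose $\eta=c\eps^C$ for which the $\eta$-term in Theorem~\ref{thm:robust} is at most $\eps/4$. If the input is $\eps$-far from every product distribution, that theorem gives $\delta_{d+1}\ge\tau$ for some $\tau=c\eps^C$. If the input is a product distribution, then $D=\nu$.

Run \textsc{Dependence-Test} on the family of all sets of size at most $d+1$. It is correct by Lemma~\ref{lem:test}. It uses $O(n^{(d+1)/2}/\eps^C)$ samples and evaluates $O(n^{d+1}/\eps^C)$ features on each. \qed

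\medskip
Under the hypotheses of Corollary~\ref{cor:linear} with $b$ constant, the same test needs only $O(n^{(d+1)/2}/\eps^2)$ samples.

\section{An $\wt O(n^{d/2})$-Sample Algorithm}

\subsection{Useful Preliminaries}

Define the \emph{exposure} of a model by
\[
\cE=\sum_{x\in B}\min\{1,|p(x)|\}\cdot|D(x)-\nu(x)|.
\]
It measures the discrepancy between $D$ and $\nu$ away from the zeros of $p$. We show that exposed models with small $\delta_d$ are caught by a small family of test functions. We then show that the relevant models are exposed.

\begin{lemma}[Few witnesses]\label{lem:witness}
Fix $\Omega,b,K$, a product distribution $\wh\nu$ on $\Omega$, and $\xi\in(0,1)$. Suppose $\eta\le c\xi$ and $\tau\le c\,\xi^2(b/K)^C$. Call a $(b,K,\eta)$-model on $\Omega$ \emph{hidden} if
\[
|\nu-\wh\nu|\le\tau,\qquad\delta_d\le\tau,\qquad\cE\ge\xi.
\]
There is a family $\cW$ of at most $(C/\tau)^{n/b+1}$ functions $\Omega\to[-1,1]$ such that every hidden model has $\E_Dg-\E_{\wh\nu}g\ge\xi/2$ for some $g\in\cW$.
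\end{lemma}

\begin{proof}
Associate with each hidden model the vector $((\mu_i(t))_{i,t},a)$. By Lemma~\ref{lem:bessel}(a), these vectors lie in a ball of radius $C$ in dimension at most $n/b+1$. Choose a maximal family of hidden models whose vectors are $\tau$-separated. It has at most $(C/\tau)^{n/b+1}$ members. For each member, put into $\cW$ the function
\[
g=\one_B\cdot\min\{1,|p|\}\cdot\operatorname{sign}(D-\nu),
\qquad\text{which satisfies}\quad\E_Dg-\E_\nu g=\cE\ge\xi.
\]

Take any hidden model, and mark its data with tildes. Let $(\mu,s,B,p)$ be a chosen model whose vector is within $\tau$ of its vector. Below, $\omega$ stands for a quantity of absolute value at most $C(K/b)^C\tau$. By \eqref{eq:chi}, each of $\chi(\wt\mu\|\mu)$, $\chi(\wt\nu\|\nu)$ and $\chi(\wh\nu\|\nu)$ is such a quantity. By Fact~\ref{fact:hyp}, $\|p\|_{2,\wt\nu}\le2K$. Both models have $\delta_d\le\tau$, so
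\[
\E_{\wt D}p=\E_{\wt\nu}p+\omega=\E_\nu p+\omega=\E_Dp+\omega.
\]
Since $|\wt a-a|\le\tau$ and $|\E_Dp|\le1/\alpha$, it follows that
\[
\E_\mu[\wt sp]=\wt a\,\E_{\wt D}p+\omega=\E_\mu[sp]+\omega .
\]
Hence $\E_\mu[(f-\wt s)p]\le\eta^3+|\omega|$.

On $B$, the integrand $(f-\wt s)p$ equals $|f-\wt s|\,|p|$. For the complement, note that $\wt\nu_i\le2\nu_i$, so
\[
\E_\mu[\wt s\,\one_{B^c}]\le\wt D(B^c)+|\omega|\le2\eta^3+|\omega| .
\]
By Cauchy--Schwarz, the contribution of $B^c$ is at most $(2\eta^3+|\omega|)^{1/2}$ in absolute value. Therefore
\[
\E_\mu\big[\one_B|f-\wt s|\,|p|\big]\le C(\eta+|\omega|^{1/2}).
\]
As $|g|\le\one_B\min\{1,|p|\}$ and $\|s-f\|_{2,\mu}\le\eta^3$, a bound of the same form holds for $|\E_\mu[(s-\wt s)g]|$, and hence for $|\E_Dg-\E_{\wt D}g|$. We conclude that
\[
\E_{\wt D}g-\E_{\wh\nu}g\ge\xi-C(\eta+|\omega|^{1/2})\ge\xi/2.\qedhere
\]
\end{proof}

\begin{lemma}[Far models are exposed]\label{lem:exposed}
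Consider a model from Proposition~\ref{prop:reduce} with $\dtv(D,\nu)\ge\eps/2$. There are $\xi,\eta_0,\tau_0$, each of the form $c\eps^C$, such that $\cE\ge\xi$ in each of the following situations.
\begin{enumerate}
\item The log-concave case, with $\eta\le\eta_0$.
\item The finite case, with $\delta_d\le\tau_0$ and $\max_i\gamma_i\le\tau_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Take $\lambda=c\eps^{2d}$ and $\eta_0=c\eps\lambda$, and let $U=B^c\cup\{|p|\le\lambda\}$. By \eqref{eq:smallball}, (M2) and Lemma~\ref{lem:bessel}(a), both $D(U)$ and $\nu(U)$ are at most $\eps/4$. Since $\sum_x|D(x)-\nu(x)|\ge\eps$, we get $\cE\ge\lambda\eps/2$.

(2) The model is exact, so $r_i=0$ and we may take $\eta$ arbitrarily small. For all $i$ and $t$ we have $e_i(t)\le\tau_0/\sqrt b$. For small $\tau_0$, Lemma~\ref{lem:slice} applies with $G_i=\Omega_i$. It shows that each $\log\rho_i$ has oscillation at most $\zeta:=4L\tau_0/\sqrt b$.

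Let $h=\log(\mu/\nu)=-\sum_i\log\rho_i$ and $\sigma^2=\Var_\nu h$. By \eqref{eq:logvar}, $H(\mu,\nu)\le e\sigma$. So Lemma~\ref{lem:GL} with $G=\Omega$ gives $\sigma\gtrsim\eps$, provided $\tau_0$ is small enough. Under $\nu$, the function $h$ is a sum of independent terms of oscillation at most $\zeta$. The Berry--Esseen theorem gives
\[
\nu(|h-\log a|\le\ell)\le(\ell+2\zeta)/\sigma\qquad\text{for all }\ell>0.
\]

Next, $\E_\nu p\ge\E_Dp-K\tau_0\ge-1/(2K)$. So Lemma~\ref{lem:positive} gives $\E_\nu p_+\ge1/(8K)$. By Cauchy--Schwarz, the set $W=\{p\ge1/(16K)\}$ has $\nu(W)\ge\kappa:=1/(256K^4)$.

Take $\ell=\kappa\min\{\sigma,1\}/4$, and take $\tau_0$ so small that $\zeta\le\kappa\sigma/8$. Then $|h-\log a|>\ell$ on a subset of $W$ of $\nu$-mass at least $\kappa/2$. On $W$ we have $\varphi=e^{h}/a$, so $|\varphi-1|\ge\ell/2$ on this subset. Hence $\cE\gtrsim\eps$. Since $K$ and $1/b$ are at most $C\eps^{-C}$, all these choices are polynomial in $\eps$.
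\end{proof}

\subsection{Proof of Theorem~\ref{thm:optimal}}

Choose $\xi$ as in Lemma~\ref{lem:exposed}. Then choose $\eta\le\min\{\eta_0,c\xi\}$ and apply Proposition~\ref{prop:reduce}. Finally choose $\tau\le\tau_0$ small enough for Lemma~\ref{lem:witness}. All these parameters can be taken polynomial in $\eps$. The algorithm rejects if either of the following steps rejects.

\begin{enumerate}
\item In the log-concave case, run \textsc{Dependence-Test} with threshold $\tau$ on the sets of size at most $d$. In the finite case, run it on each family $\cS_i=\{S:|S\setminus\{i\}|\le d\}$, taking a majority over $O(\log n)$ repetitions. The same samples serve for all $i$.
\item Use $O(n/\tau^2)$ samples to find $\wh\nu$ with $|\wh\nu-\nu|\le\tau$, and form the family $\cW$ of Lemma~\ref{lem:witness}. Draw $O(\xi^{-2}\log(2+|\cW|))$ fresh samples. Reject if the empirical mean of some $g\in\cW$ exceeds $\E_{\wh\nu}g+\xi/4$.
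\end{enumerate}

Each family in Step~1 has $O(n^d)$ sets, and Step~2 uses $O(n/\eps^C)$ samples. For $d\ge2$ this gives the stated sample bounds. By Hoeffding's inequality, with probability $0.99$ all the empirical means in Step~2 are accurate to within $\xi/8$.

If $D=\nu$, then Step~1 accepts. So does Step~2, because $|\E_\nu g-\E_{\wh\nu}g|<\xi/8$ by \eqref{eq:chi}.

Now suppose $\dtv(D,\nu)\ge\eps/2$. If a tested family has $\delta_\cS\ge\tau$, then Step~1 rejects. Otherwise $\delta_d\le\tau$. In the finite case we also get $\gamma_i\le\delta_{\cS_i}\le\tau$ for all $i$. By Lemma~\ref{lem:exposed} the model is hidden, so Step~2 rejects by Lemma~\ref{lem:witness}. The failure probabilities sum to less than $1/10$. \qed

\section{Lower Bounds}\label{sec:lb}

\subsection{Useful Preliminaries}

We need a way to certify distance from \emph{all} product distributions. The \emph{splice} of $x$ and $y$ is the point that takes its first $\lfloor n/2\rfloor$ coordinates from $x$ and the rest from $y$.

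\begin{lemma}\label{lem:splice}
Let $z$ be the splice of two independent samples from $D=\mu|_F$. Every product distribution $\pi$ has $\dtv(D,\pi)\ge\Pr[F(z)=0]/3$.
\end{lemma}

\begin{proof}
Splicing preserves $\pi$, so the law of $z$ is within $2\dtv(D,\pi)$ of $\pi$. It is therefore within $3\dtv(D,\pi)$ of $D$, and $D(F=0)=0$.
\end{proof}

\begin{lemma}[Truncation can conceal a shift]\label{lem:hidden}
For every $d\ge1$ there are a univariate polynomial $g$ of degree at most $d$ and constants $a_d,\eps_d>0$ with the following property. For $n\ge2$ and $w\in\{\pm n^{-1/2}\}^n$, let $D_w$ be $N(w,I_n)$ conditioned on $g(\langle w,x\rangle)\ge0$. Then $D_w$ has survival probability $a_d$, is $\eps_d$-far from every product distribution, and has the same moments as $N(0,I_n)$ up to degree $d$.
\end{lemma}

\begin{proof}
Minimize $J(g)=\E_{N(1,1)}g_+$ over polynomials of degree at most $d$ subject to $\E_{N(0,1)}g=1$. A nonzero polynomial with $\E_{N(0,1)}g\ge0$ is positive somewhere. By compactness, $J(g)\ge c\|g\|$ on this cone, so a minimizer $g$ exists. It has finitely many zeros, so $J$ is differentiable at $g$. The Lagrange condition says that for some $a_d$,
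\[
\E_{N(1,1)}[q\,\one\{g\ge0\}]=a_d\,\E_{N(0,1)}q\qquad\text{whenever }\deg q\le d.
\]
Taking $q=1$ shows that $a_d$ is the survival probability, which is positive. Thus $A=N(1,1)|_{g\ge0}$ matches the first $d$ moments of $N(0,1)$. In particular $A\ne N(1,1)$, so $g<0$ on some interval.

The distribution $D_w$ is $A$ along $w$, and an independent standard Gaussian on $w^\perp$. This proves the claim about moments. For the splice $z$, put $\lambda=\lfloor n/2\rfloor/n\in[1/3,1/2]$. Then $\langle w,z\rangle$ is distributed as
\[
\lambda A_1+(1-\lambda)A_2+\sqrt{2\lambda(1-\lambda)}\,Y,
\]
where $A_1,A_2\sim A$ and $Y\sim N(0,1)$ are independent. This falls in the interval where $g<0$ with probability bounded below independently of $n$. Lemma~\ref{lem:splice} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{Low-order statistics.}
Let $w,w'$ be independent and uniform in $\{\pm n^{-1/2}\}^n$, and put $u=\langle w,w'\rangle$. The density of $A$ with respect to $N(0,1)$ is at most $e^{t-1/2}/a_d$, so it is square-integrable. Its Hermite coefficients $\theta_k$ vanish for $1\le k\le d$. Hence the densities of $D_w$ and $D_{w'}$ with respect to $N(0,I_n)$ have inner product $1+\psi(u)$, where
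\[
\psi(u)=\sum_{k>d}\theta_k^2u^k,\qquad|\psi(u)|\le C|u|^{d+1}.
\]
Let $\mathcal L$ be the density of $\E_wD_w^{\otimes T}$ with respect to $N(0,I_n)^{\otimes T}$. Khintchine's inequality gives $\E|u|^k\le(k/n)^{k/2}$ for $k\ge2$. So the projection of $\mathcal L-1$ onto the order-$\Delta$ statistics has squared norm
\[
\sum_{j=1}^\Delta\binom Tj\E[\psi(u)^j]\le\exp\Big(CT\big((d+1)\Delta/n\big)^{(d+1)/2}\Big)-1=o(1).
\]
Cauchy--Schwarz gives part~2.

\paragraph{The $\Omega(n)$ bound.}
For the same family and $2CT<n$, the subgaussian bound on $u$ gives
\[
\E\mathcal L^2=\E(1+\psi(u))^T\le\E e^{CTu^2}\le(1-2CT/n)^{-1/2}.
\]
When $T\le cn$, the two sample distributions are therefore within total variation distance $1/10$.

\paragraph{The $\Omega(n^{d/2})$ bound.}
We follow the construction of \cite{DLNS24}, and check in addition that its truncations are far from all product distributions. Let $\mu$ be uniform on $\{\pm1\}^n$ or equal to $N(0,I_n)$. Put
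\[
N=\binom nd,\qquad X(x)=\Big(\prod_{i\in S}x_i\Big)_{|S|=d},\qquad F(x)=\one\{\langle Y,X(x)\rangle\ge0\},
\]
where $Y$ is a standard Gaussian vector in $\R^N$.

Draw $T\le\sqrt N$ points from $\mu$. Except with probability $Te^{-\Omega(n)}$, each point has at least $n/2$ coordinates of magnitude at least $1/2$, and so has $\|X\|^2\ge cN$. For independent points, $\E\langle X(x),X(y)\rangle^2=N$. Let $\Gamma$ be the Gram matrix of the normalized vectors $X/\|X\|$. On the event above, the expectation of $\|\Gamma-I\|_F^2$ is at most $CT^2/N$.

By \cite[Theorem 1.1]{DMR18}, a centered Gaussian with covariance $\Gamma$ is within total variation distance $\frac32\|\Gamma-I\|_F$ of the standard one. So the points together with their labels $F(x)$ are within $CT/\sqrt N+o(1)$ of the same points with independent fair labels. Keep the first $\lfloor T/3\rfloor$ points labelled $1$; with fair labels there are enough of them except with probability $e^{-\Omega(T)}$. For $T=\lfloor c\sqrt N\rfloor$, it follows that $\lfloor T/3\rfloor$ samples from the random truncation $\mu|_F$ are within $1/10$ of as many samples from $\mu$.

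It remains to check that $\mu|_F$ must be rejected. The same estimate for two points shows that $\E_\mu F\to1/2$ in probability. Let $x,y\sim\mu$ be independent with splice $z$, and put
\[
\Pi(F)=\Pr[F(x)=F(y)=1,\ F(z)=0].
\]
The normalized Gram matrix of $X(x),X(y),X(z)$ converges in probability to the positive definite matrix with off-diagonal entries $0,2^{-d},2^{-d}$. For two independent triples, the limit is block diagonal with two such blocks. Hence $\E\Pi\to c_d$ and $\E\Pi^2\to c_d^2$ for some $c_d>0$. By Lemma~\ref{lem:splice}, with probability $1-o(1)$ the truncation $\mu|_F$ has survival probability at least $1/3$ and is $(c_d/4)$-far from every product distribution. Since $\mu$ itself must be accepted, the lower bound follows. \qed

\end{document}
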